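# Minimax Rates for Functionals of Alternating Conditional Expectations, with an Application to the Nonparametric J Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Z$ be two vectors of regressors for a bounded response $Y$. The nonparametric J regression is built from the functionals $E[Y\,P_k\cdots P_1Y]$, where the $P_l$ are conditional expectations given $X$ and given $Z$ in alternation. We find their minimax rate, up to constants, for every $k$. We assume that the iterated regressions are Hölder smooth and that the marginal densities, on unit cubes, are bounded away from zero and sufficiently smooth. The dependence between $X$ and $Z$ is otherwise unrestricted.

If both vectors have dimension $p$, and the regressions and marginal densities have smoothness $s<p/4$, the rate for $k\ge2$ is $n^{-2(k+1)s/(4s+kp)}$. Each further conditional expectation then makes estimation strictly harder. The lower bound holds even with known marginals and nearly independent regressors. For uniform marginals and a joint density bounded above and below, the limiting exponent as $k\to\infty$ is the minimax exponent for the variance explained by the best additive fit, when its components are Hölder smooth.

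## 1 Introduction

This paper determines how accurately one can estimate the quantities that enter a nonparametric comparison of two non-nested sets of regressors. Delgado, Li and Stengos (henceforth DLS) extended the J test of Davidson and MacKinnon (1981) to the case where both regressions are nonparametric. Their statistic uses a double kernel estimator: the response is smoothed on one set of regressors, and the fit is smoothed again on the other. Other comparisons of non-nested regressions are studied by Lavergne and Vuong (1996), Liao and Shi (2020) and Lapenta and Lavergne (2023). We ask what the second smoothing costs in the minimax sense, and what a third or a $k$th would cost.

With one conditional expectation the answer is known. For an $s$-smooth regression on $p$ variables and a sufficiently smooth design density, $E[E(Y|X)^2]$ has the rate $\max\{n^{-1/2},n^{-4s/(4s+p)}\}$ of quadratic functionals. See Bickel and Ritov (1988), Birgé and Massart (1995), Robins et al. (2008, 2009) and McClean et al. (2024).

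There are reasons to expect the same rate for every $k$. The cubic functional of a density has the quadratic rate (Kerkyacharian and Picard, 1996). Also, repeated conditioning on nested regressors collapses to a single conditioning. We show that non-nested regressors behave differently. In the equal-smoothness setting of the abstract, the numerator of the J coefficient has rate $n^{-3s/(2s+p)}$. The coefficient itself, with its denominator bounded away from zero, has the slower rate $n^{-8s/(4s+3p)}$. To our knowledge the rates below root-$n$ are new for $k\ge2$.

The closest earlier work is that of Kong and Valiant (2018). They use chains of inner products to estimate explained variance in linear models with unknown covariance, and longer chains require larger samples. Aronow and Lopatto (2026) show that a rough marginal density slows variance estimation. Here the marginals may be known, and the loss comes from the dependence between $X$ and $Z$. Our estimator adds corrections of the kind introduced by Robins et al. (2008) to a sequential expansion of the kind used by Bang and Robins (2005). Our lower bound uses the information-percolation inequality of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020).

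Section 2 gives the estimator and the theorems, and Section 3 evaluates the exponents in examples. Appendix A contains the proofs and Appendix B three lemmas.

## 2 The Estimator and Its Rate of Convergence

We observe $n$ independent copies of $O=(X,Z,Y)\in[0,1]^p\times[0,1]^q\times[-1,1]$. Write $P_X=E(\cdot|X)$, $P_Z=E(\cdot|Z)$, $m=P_XY$ and $g=P_ZY$. The J regression fits $Y$ by a multiple of $g(Z)$ plus an unrestricted function of $X$. The population coefficient of $g$ is

$$\alpha=\frac{E[(g-P_Xg)(Y-m)]}{E[(g-P_Xg)^2]}.\tag{1}$$

If the denominator is positive, then $\alpha=0$ when $E(Y|X,Z)=m$ and $\alpha=1$ when $E(Y|X,Z)=g$.

A *word* $w=(W_1,\dots,W_k)$ is a sequence in which $X$ and $Z$ alternate. Put $P_l=E(\cdot|W_l)$ and

$$\psi_w=E[Y\,P_k\cdots P_1Y],\qquad L_l=P_l\cdots P_1Y,\qquad R_l=P_l\cdots P_kY.\tag{2}$$

The numerator of (1) is $\psi_Z-\psi_{ZX}$ and the denominator is $\psi_Z-\psi_{ZXZ}$. The analogue of the JA numerator of Fisher and McAleer (1981) is $E[(P_Zm)(Y-m)]=\psi_{XZ}-\psi_{XZX}$.

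We work with these unweighted functionals because the density-weighted numerator of DLS can vanish under the alternative, contrary to an assertion in their consistency proof. For example, take their simulation model $g(z)=1+(z_1+z_2)^2$, with $Z$ standard normal and independent of $X$. Their functional is then proportional to $\operatorname{Cov}(gf_Z,g)=(4\pi)^{-1}E[(1+N^2)(N^2-2)]=0$, where $N$ is standard normal.

Let $s$ and $t$ be the smoothness of functions of $X$ and of $Z$. Put $a=p/s$, $b=q/t$ and $\bar a=\max(a,b)$. Let $a_l=a$ if $W_l=X$ and $a_l=b$ if $W_l=Z$. Define

$$\lambda_w=\max_v\frac{4+\sum_{l\in v}a_l}{1+|v|},\tag{3}$$

where $v$ ranges over the subwords of consecutive letters of $w$, including the empty one.

To construct the estimator, use half of the sample to obtain pilots $\hat L_l,\hat R_l$ and a pilot $\hat f_l$ for the density $f_l$ of $W_l$ (Lemma B.1). Set $\hat L_0=\hat R_{k+1}=Y$, $\Delta_0=0$, and

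$$U_l=\hat L_{l-1}-\hat L_l,\qquad V_l=\hat R_{l+1}-\hat R_l,\qquad \Delta_l=L_l-\hat L_l .$$

Hold the pilots fixed. Since $\Delta_l=P_l(U_l+\Delta_{l-1})$, we have

$$E[V_l\Delta_l]=E[\hat R_{l+1}\Delta_l]-E[\hat R_l\Delta_{l-1}]-E[\hat R_lU_l].$$

Summing over $l$ gives the exact expansion

$$\psi_w=E\Big[Y\hat L_k+\sum_l\hat R_lU_l\Big]+\sum_lE[V_l\Delta_l].\tag{4}$$

Let $\rho=n^{-1/\lambda_w}$. If $W_l=X$, cut its cube into $J_l=\lceil\rho^{-1/s}\rceil^p$ equal cells and consider the piecewise polynomials of degree less than $s$. If $W_l=Z$, use $t,q$ instead. Thus $\rho^{-a_l}\le J_l\le C\rho^{-a_l}$. Let $K_l$ be the kernel of the projection onto this space in $L^2(\hat f_l)$.

Split the other half of the sample into $k+1$ equal blocks, with empirical averages $\mathbb P_0,\dots,\mathbb P_k$. Starting from $\hat\Delta_0=0$, define

$$\hat\Delta_l(\cdot)=\mathbb P_{l-1}\big[K_l(\cdot,W_l)(U_l+\hat\Delta_{l-1})\big],\qquad
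\hat\psi_w=\mathbb P_0\Big[Y\hat L_k+\sum_l\hat R_lU_l\Big]+\sum_l\mathbb P_l[V_l\hat\Delta_l].\tag{5}$$

Fix $M>1$. Let $\mathcal H^s$ be the usual Hölder ball of order $s$ and radius $M$ on the relevant cube. We use the following assumptions.

**(A1)** The densities of $X$ and $Z$ take values in $[1/M,M]$. Each $L_l$ and $R_l$ belongs to $\mathcal H^s$ if $W_l=X$, and to $\mathcal H^t$ if $W_l=Z$.

**(A2)** These densities belong to $\mathcal H^{p/c}$ and $\mathcal H^{q/c}$ respectively, where $0<c\le\bar a$.

**(A3)** $\dfrac1{2+c}+\dfrac2{2+\bar a}\ge\dfrac2{\lambda_w}$.

As in DLS, smoothness is placed on the regressions, their iterates and the marginal densities. The pair $(X,Z)$ need not have a joint density. Condition (A3) holds whenever $c$ is small enough. It holds with $c=\bar a$ if $\bar a\le4$, and also if $a=b$ and $k\ge2$. In the latter case the densities need only be as smooth as the regressions.

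The constants $s,t,c,M$ are taken as known. All bounds are for large $n$, and $C$ denotes a constant depending only on the fixed parameters.

**Theorem 1** *Under (A1) and (A2),*
$$\{E(\hat\psi_w-\psi_w)^2\}^{1/2}\le C\big(n^{-2/\lambda_w}+n^{-1/(2+c)-2/(2+\bar a)}\big).$$
*If (A3) also holds, the bound is $Cn^{-2/\lambda_w}$.*

**Theorem 2** *Fix $\eta>0$. Consider the laws satisfying (A1) under which $Y=\pm1$, both $X$ and $Z$ are uniform, and $(X,Z)$ has a density between $1-\eta$ and $1+\eta$. Over these laws, every estimator $\tilde\psi$ satisfies*
$$\sup E|\tilde\psi-\psi_w|\ge C^{-1}n^{-2/\lambda_w}.$$

Thus $n^{-2/\lambda_w}$ is the minimax rate under (A1)–(A3). When $a=b>4$, the whole word attains the maximum in (3), and the rate is $n^{-2(k+1)/(4+ka)}$. Under exact independence, by contrast, $\psi_w=(EY)^2$ for every $k\ge2$.

**Corollary 1** *For each quantity below, assume (A1) for all the words in its expression, (A2), and (A3) for the longest word. The minimax root-mean-square error has exact order*

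- *$n^{-2/\lambda_{ZX}}$ for the J numerator;*
- *$n^{-2/\lambda_{XZX}}$ for the JA numerator;*
- *$n^{-2/\lambda_{ZXZ}}$ for $\alpha$, over the laws whose denominator in (1) is at least $\tau$, for any sufficiently small fixed $\tau>0$.*

A subword consists of some number of pairs of letters and at most one further letter. Its ratio in (3) therefore lies between $(a+b)/2$ and one of $4$, $(4+a)/2$, $(4+b)/2$. It tends to $(a+b)/2$ as the subword grows. Hence

$$\lambda_\infty:=\sup_w\lambda_w=\max\Big\{4,\frac{4+a}2,\frac{4+b}2,\frac{a+b}2\Big\}.\tag{6}$$

This limit governs the additive model, which alternating conditional expectations fit (Breiman and Friedman, 1985). Let $A_X(X)+A_Z(Z)$ be the projection of $Y$ onto $L^2(X)+L^2(Z)$, and let $\Theta$ be its variance. The regression itself need not be additive.

**Theorem 3** *Consider the laws under which $X$ and $Z$ are uniform, their joint density takes values in $[1/M,M]$, $A_X\in\mathcal H^s$ and $A_Z\in\mathcal H^t$. For every $\eta>0$,*
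$$C_\eta^{-1}n^{-2/\lambda_\infty-\eta}\le\inf_{\tilde\Theta}\sup\{E(\tilde\Theta-\Theta)^2\}^{1/2}\le Cn^{-2/\lambda_\infty}\log^3n .$$

## 3 Numerical Results

Table 1 gives the exponent $\kappa$ of the minimax rate $n^{-\kappa}$ for Lipschitz regressions. The entries are computed from (3) and (6), not simulated. The assumptions are those of the corresponding results above. The last column is determined only up to a factor $n^{o(1)}$.

**Table 1.** Minimax exponents when $s=t=1$.

| $(p,q)$ | $\psi_X$ | $\psi_Z$ | J numerator | $\alpha$ | JA numerator | $\Theta$ |
|---|---|---|---|---|---|---|
| (4,4) | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| (12,4) | 1/4 | 1/2 | 1/4 | 1/4 | 1/4 | 1/4 |
| (8,8) | 1/3 | 1/3 | 3/10 | 2/7 | 2/7 | 1/4 |
| (12,8) | 1/4 | 1/3 | 1/4 | 1/4 | 2/9 | 1/5 |

The table illustrates a dichotomy that follows from (3). If $\min(a,b)\le4$, every word containing both letters has the exponent of the harder of $\psi_X$ and $\psi_Z$. Repeated smoothing then costs nothing more. If $\min(a,b)>4$, then $(a+b)/2>\lambda_w$ for every $w$, and each additional pair of letters strictly lowers the exponent.

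In the third row, $Em^2$ and $Eg^2$ can each be estimated at rate $n^{-1/3}$, but $E[mg]$ cannot. These are statements about estimation, and we make no claim about the power of tests.

## Appendix A

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$.

### Proof of Theorem 1

Condition on the pilots. Put $\Gamma_l=R_l-\hat R_l$, with $\Gamma_{k+1}=0$, and

$$\epsilon_1=\max_l\|\hat f_l-f_l\|_6,\qquad \epsilon_2=\max_l\max(\|\Delta_l\|_6,\|\Gamma_l\|_6).$$

Propositions 1 and 2 below bound the conditional mean squared error by $C(\rho^4+\epsilon_1^2\epsilon_2^4)$. Since $E\epsilon_1^2\epsilon_2^4\le(E\epsilon_1^6)^{1/3}(E\epsilon_2^6)^{2/3}$, the theorem then follows from Lemma B.1.

**Proposition 1** *The conditional bias is at most $C(\rho^2+\epsilon_1\epsilon_2^2)$ in absolute value.*

*Proof:* Let $\hat P_lh=E[K_l(\cdot,W_l)h]$. Let $\Pi_l$ be the $L^2(P)$ projection onto the piecewise polynomials in $W_l$.

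The blocks are independent, so $\bar\Delta_l=E\hat\Delta_l$ satisfies $\bar\Delta_l=\hat P_l(U_l+\bar\Delta_{l-1})$. Put $D_l=\Delta_l-\bar\Delta_l$, with $D_0=0$. Because $\hat P_l=\hat P_lP_l$,

$$D_l=(I-\hat P_l)\Delta_l+\hat P_lD_{l-1}.\tag{A.1}$$

Lemma B.2 and induction give $\|D_l\|\le C(\rho+\epsilon_1\epsilon_2)$.

By (4), the bias is $-B$, where $B=\sum_l\langle V_l,D_l\rangle$. Now $\Gamma_l=P_l(V_l+\Gamma_{l+1})$, and $D_l$ is a function of $W_l$. Therefore $\langle V_l,D_l\rangle=\langle\Gamma_l-\Gamma_{l+1},D_l\rangle$. Summation by parts and (A.1) give

$$B=\sum_l\langle\Gamma_l,D_l-D_{l-1}\rangle=\sum_l\langle(I-\hat P_l)\Gamma_l,\Delta_l-D_{l-1}\rangle .$$

The $l$th summand equals

$$\langle(I-\Pi_l)\Gamma_l,(I-\Pi_l)\Delta_l-D_{l-1}\rangle+\langle(\Pi_l-\hat P_l)\Gamma_l,\Delta_l-D_{l-1}\rangle .$$

By Lemma B.2, its absolute value is at most

$$C\rho(\rho+\epsilon_1\epsilon_2)+C\epsilon_1\epsilon_2(\epsilon_2+\rho+\epsilon_1\epsilon_2).$$

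The claim follows because $\epsilon_1\le C$ and $\rho\epsilon_1\epsilon_2\le\rho^2+\epsilon_1^2\epsilon_2^2$. ∎

**Proposition 2** *The conditional variance is at most $C\rho^4$.*

*Proof:* The first average in (5) has variance at most $C/n\le C\rho^4$. The remainder is a sum, over $1\le i\le j\le k$, of averages of

$$h=U_i(O_{i-1})\prod_{l=i}^jK_l(O_{l-1},O_l)\,V_j(O_j),$$

where $O_l$ runs through block $l$. Let $n_0$ be the block size, and let $h_S=E(h\mid O_l,\ l\in S)$ for $S\subset\{i-1,\dots,j\}$. The Hoeffding decomposition bounds the variance of such an average by

$$\sum_{S\ne\emptyset}n_0^{-|S|}Eh_S^2 .\tag{A.2}$$

The functions $U_i,V_j$ are bounded. By Lemma B.2(i), integrating out the observations before the first element of $S$ or after the last costs only a constant.

Consecutive elements of $S$ are joined by a segment of kernels. Integrating the product of their absolute values over the intermediate observations gives a kernel $H$ with $EH(o,O)\le C$ for every $o$. Moreover $H\le CJ_l$ for each $l$ in the segment. To see this, bound $|K_l|$ by $CJ_l$ and integrate the two remaining chains from their free ends. Hence $EH(o,O)^2\le C\min_lJ_l$.

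With $\gamma_l=\rho^{-a_l}/n$, the term indexed by $S$ in (A.2) is therefore at most

$$Cn^{-1}\prod_{\text{segments}}\ \min_{l\in\text{segment}}\gamma_l .\tag{A.3}$$

By (3), $n^{-1}\prod_{l\in v}\gamma_l\le\rho^4$ for every subword $v$. It remains to bound the product in (A.3) by the product over some subword.

Write $\gamma_X,\gamma_Z$ for the two possible values of $\gamma_l$, and suppose by symmetry that $\gamma_Z\le\gamma_X$. If $\gamma_Z\ge1$, use the union of the segments.

If $\gamma_Z<1$, let $r$ be the number of segments consisting of the single letter $X$. Every other segment contributes $\gamma_Z$. For $r=0$, use the empty subword. For $r\ge1$, no two of the $r$ segments are adjacent, so the product is at most $\gamma_X^r\gamma_Z^{r-1}$. This is the product over a subword $XZ\cdots X$ containing $r$ letters $X$. ∎

### Proof of Theorem 2

We place $Y$ and $k$ functions of the regressors on a cycle. The functional will depend on a sign that can be detected only by going round the whole cycle.

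Let $v=(W_i,\dots,W_j)$ be a shortest subword attaining the maximum in (3). If it is empty, take $i=1$ and $j=0$. Then

$$n^{|v|+1}\rho^{4+\sum_{l\in v}a_l}=1,\qquad\text{and}\qquad n^2\rho^{a+b}\le1\ \text{ if }|v|\ge2 .\tag{A.4}$$

For the inequality, note that deleting two letters from one end of $v$ strictly lowers its ratio. This forces $a+b>2\lambda_w$.

Call the positions $i,\dots,j$ *fine* and the others *coarse*. In the range of $W_l$ take the cube

$$\mathcal C_l=[(l-1)/(k+1),\,l/(k+1)]^{\dim W_l}.$$

Cut it into $J_l$ equal cells, where $J_l$ is as in Section 2 for fine $l$, and $J_l=1$ for coarse $l$.

In each of the two dimensions, fix a nonzero smooth function $\phi$ with compact support in the open unit cube, $|\phi|\le1$ and $\int\phi=0$. Let $\phi_u$ be its rescaled copy on the cell $u$. Define

$$e_l=\sum_{u\subset\mathcal C_l}\xi_u\phi_u(W_l),\qquad e_0=e_{k+1}=Y .$$

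The signs $\xi_u$ are independent and uniform on fine cells, and equal to $1$ on coarse cells. The numbers $\sigma_l=\int e_l^2\in(0,1]$ depend neither on $n$ nor on the signs.

Let $\zeta$ be a further independent uniform sign, and let $\delta\le1/2$ be a small positive constant. Set

$$\delta_{i-1}=\zeta\delta\rho,\qquad \delta_j=\delta\rho,\qquad \delta_l=\delta\ \text{ for the other } l\in\{0,\dots,k\}.$$

If $v$ is empty, replace the first two definitions by $\delta_0=\zeta\delta\rho^2$. Let $\mu$ be the uniform law on $[0,1]^{p+q}\times\{-1,1\}$. Given the signs, the observations have $\mu$-density

$$1+\sum_{l=0}^k\theta_le_le_{l+1},\qquad\theta_l=\delta_l/(k+2).\tag{A.5}$$

The marginals of $X$ and $Z$ are uniform, and their joint density is within $\delta$ of one.

**Proposition 3** *For small $\delta$, these laws satisfy (A1) for every word. The value of $\psi_w$ depends on the signs only through $\zeta$, and its two values differ by at least $C^{-1}\rho^2$. For words shorter than $w$, the functional does not depend on any of the signs.*

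*Proof:* The functions $e_1,\dots,e_k$ have mean zero, and those defined on the same space have disjoint supports. Direct integration gives, for $W\in\{X,Z\}$ and $1\le l\le k$,

$$E(Y|W)=\theta_0e_1\mathbf 1\{W_1=W\}+\theta_ke_k\mathbf 1\{W_k=W\},$$

$$E(e_l|W)=\sigma_l\big(\theta_{l-1}e_{l-1}\mathbf 1\{l>1\}+\theta_le_{l+1}\mathbf 1\{l<k\}\big)\quad\text{if }W\ne W_l,$$

$$E(Ye_l)=\sigma_l\big(\theta_0\mathbf 1\{l=1\}+\theta_k\mathbf 1\{l=k\}\big).$$

Consider the cycle on the vertices $0,\dots,k$, in which edge $l$ joins $l$ to $l+1$ and vertex $k+1$ is identified with $0$. By the formulas above, the coefficient of $e_l$ in an $r$-fold iterated regression is a sum over $r$-step walks from $0$ to $l$ that do not revisit $0$.

There are at most $2^r$ such walks, each of absolute weight at most $(\delta/3)^r$. A walk reaching a fine vertex uses edge $i-1$ or edge $j$, and so has an extra factor $\rho$. Summed over all words, the absolute coefficients of $e_l$ are thus at most $\delta$ for coarse $l$ and at most $\delta\rho$ for fine $l$. The Hölder norms of the coarse $e_l$ and of the fine $\rho e_l$ are bounded by $C$. This proves (A1) for small $\delta$.

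Likewise, the functional of a word of length $r$ is a sum over walks that leave $0$, visit $r$ nonzero vertices whose letters spell the word, and then return to $0$. The weight of a walk is the product of the $\theta$'s on its steps and the $\sigma$'s at its visits.

A walk that leaves and returns by the same edge uses each edge an even number of times. Its weight does not depend on $\zeta$. Any other walk uses each edge an odd number of times. Its weight has sign $\zeta$, and it satisfies $r\ge k$ and $r\equiv k\pmod 2$. For the word $w$, one such walk is $0,1,\dots,k,0$, with weight

$$\zeta\rho^2\{\delta/(k+2)\}^{k+1}\prod_l\sigma_l .$$

The claims follow. ∎

**Proposition 4** *Every guess of $\zeta$ based on the sample is wrong with probability at least $1/4$.*

*Proof:* We generate the sample from a simpler experiment. The density (A.5) is an equal mixture of the $k+1$ densities $1+\delta_le_le_{l+1}$ and the density $1$. For each observation, first draw its component. Only the components $i-1,\dots,j$ depend on the unknown signs.

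Form a graph with layers $i-1,\dots,j+1$. The vertices of a fine layer are its cells, with their signs. Layer $i-1$ is a single vertex $o$ with $\xi_o=\zeta$. Layer $j+1$ is a single vertex $o'$ with $\xi_{o'}=1$. Put $J_0=J_{k+1}=1$, so that layer $l$ always has $J_l$ vertices.

For an observation from a component $l\in\{i-1,\dots,j\}$, draw under $\mu$ the cells of $\mathcal C_l$ and $\mathcal C_{l+1}$ in which it lies. No cell is needed for a factor $Y$. If a required cube is missed, complete the observation according to $\mu$.

Otherwise the cells determine an edge $(u,u')$ between layers $l$ and $l+1$. Draw a sign $\beta$ with conditional mean $|\delta_l|\xi_u\xi_{u'}$. Then draw the observation from $\mu$ conditioned on those cells, with density $1+\beta\chi$. Here $\chi$ is the product of the two unsigned bumps, or of $Y$ and one bump. Since $\chi$ has conditional mean zero, this procedure reproduces (A.5).

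Given the graph and the signs $\beta$, the sample carries no further information about $\zeta$. Declare each edge open with probability $\delta_l^2$. By Lemma B.3,

$$E\big[E(\zeta\mid\text{sample})^2\big]\le\Pr(o\text{ and }o'\text{ are joined by an open path}).$$

If $v$ is empty, this probability is at most $n\delta^2\rho^4=\delta^2\le1/4$.

Otherwise, count the self-avoiding paths whose interior vertices lie in layers $l_1,\dots,l_r$. A given observation produces a given open edge with probability at most $\delta_l^2/(J_lJ_{l+1})$. Distinct edges come from distinct observations. The expected number of open paths with this sequence of layers is therefore at most

$$\frac{n^{r+1}\delta^{2(r+1)}\rho^4}{J_{l_1}\cdots J_{l_r}} .$$

The letters alternate along the path, starting with $W_i$ and ending with $W_j$. So $r=|v|+2\nu$, and the path has $\nu$ more of each letter than $v$ has. Also $\nu=0$ when $|v|=1$. By (A.4), the last display is at most

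$$\delta^{2(r+1)}(n^2\rho^{a+b})^\nu\le\delta^{2(r+1)} .$$

There are at most $2^{r-1}$ sequences of layers of length $r$. The connection probability is thus at most $\sum_{r\ge1}2^{r-1}\delta^{2(r+1)}\le1/8$.

In both cases $E|E(\zeta\mid\text{sample})|\le1/2$, which proves the proposition. ∎

An estimate whose error is less than half the gap in Proposition 3 identifies $\zeta$. Theorem 2 now follows from Proposition 4. ∎

### Proof of Corollary 1

Apply Theorem 1 to each word. In each of the three expressions, the longest word has the largest $\lambda_w$. For $\alpha$, replace the estimated denominator by its maximum with $\tau$. This gives the upper bounds.

For the two numerators, use (A.5) for the longest word. By Proposition 3 the shorter word's functional does not change with $\zeta$, so the proof of Theorem 2 applies.

For $\alpha$, take $w=ZXZ$. Let $e_*$ be a fixed bump on $[k/(k+1),1]^q$, and add $\theta_*Ye_*$ to (A.5), with $\theta_*=\delta/(k+2)$. This changes only the last mixture component, so Proposition 4 still holds. It adds $\theta_*e_*$ to $g$, and $P_Xe_*=0$. Hence (A1) is preserved for small $\delta$.

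Since $m=0$, both the numerator and the denominator of (1) now lie in $[\theta_*^2\int e_*^2,\,1]$. The numerator does not depend on $\zeta$, while the denominator changes by at least $C^{-1}\rho^2$. The same is therefore true of $\alpha$, with a different constant. This proves the lower bound for $\tau\le\theta_*^2\int e_*^2$. ∎

### Proof of Theorem 3

The joint density is $1/M$ plus $(1-1/M)$ times a density with uniform marginals. Thus centred functions of $X$ and of $Z$ have correlation at most $1-1/M$ in absolute value.

Let $Q_X,Q_Z$ be the projections onto closed spaces of such centred functions. Iterating the normal equations shows that the projection onto the sum of the spaces is

$$\sum_{r\ge1}(-1)^{r-1}\sum_{\text{words }u\text{ of length }r}Q_{u_r}\cdots Q_{u_1},\tag{A.6}$$

where each product has norm at most $(1-1/M)^{r-1}$.

*Lower bound.* Use (A.5) for a word $w$. There $EY=0$, so $\Theta=\sum_u(-1)^{|u|-1}\psi_u$. The bound on the summed coefficients in Proposition 3 puts $A_X$ and $A_Z$ in their Hölder balls.

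The walks whose weights depend on $\zeta$ all have sign $\zeta$ and lengths of the same parity. They cannot cancel, so the two values of $\Theta$ differ by at least $C^{-1}n^{-2/\lambda_w}$. Apply Proposition 4, and choose $w$ with $2/\lambda_w<2/\lambda_\infty+\eta$.

*Upper bound.* Now take $\rho=(n/\log^2n)^{-1/\lambda_\infty}$. Let $Q_X,Q_Z$ project onto the centred piecewise polynomials of Section 2 at this resolution. Their kernels are known, because the marginals are uniform.

Replacing $\Theta$ by the squared norm of the projection of $Y$ onto the sum of these spaces causes an error of at most $C\rho^2$, by Pythagoras' theorem. Truncating (A.6) at a length $k_n=\lceil C\log n\rceil$ causes an error of at most $1/n$.

Estimate each remaining term $\langle Y,Q_{u_r}\cdots Q_{u_1}Y\rangle$ without bias, by averaging

$$h=Y_0\prod_{l=1}^rK_l(O_{l-1},O_l)\,Y_r$$

over independent blocks of size $n_0=\lfloor n/(k_n+1)\rfloor$. Here $K_l$ is the kernel of $Q_{u_l}$. We bound (A.2) with constants that do not depend on $r$.

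Each $Q$ is bounded on $L^1$ and on $L^\infty$. The operator $P_X$ maps integrable functions of $Z$ into $L^\infty$ with norm at most $M$, and the same holds with $X$ and $Z$ exchanged. Hence an alternating product of two or three $Q$'s is bounded from $L^1$ to $L^\infty$. So is any longer product, with the same constant for all lengths: use two factors at each end and the $L^2$ contraction property in between.

Consequently the two outer factors of $h_S$ are bounded by $C$, as is the kernel of every segment of length at least two. A segment of length one satisfies $EK_l(o,O)^2\le CJ_l$. Therefore

$$Eh_S^2\le C^{|S|}\prod_{l:\ l-1,\,l\in S}J_l .$$

Split $S$ into maximal runs of consecutive indices. A run spanning a subword $v$ contributes to (A.2) a factor of at most

$$\Big(\frac{C\log n}{n}\Big)^{|v|+1}\rho^{4-\lambda_\infty(|v|+1)}=\rho^4\Big(\frac C{\log n}\Big)^{|v|+1}\le\rho^4 .$$

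There are at most $(k_n+1)^2$ possible runs. Each variance is thus at most

$$(1+\rho^4)^{(k_n+1)^2}-1\le C\rho^4\log^2n .$$

Summing the $2k_n$ standard deviations gives a total error of at most $C\rho^2\log^2n$. Since $\lambda_\infty\ge4$, this is at most $Cn^{-2/\lambda_\infty}\log^3n$. ∎

## Appendix B

Lemmas B.1 and B.2 are standard facts about projection estimators. Lemma B.3 is the binary case of the inequality of Abbe and Boix-Adserà (2020). Short proofs are included for completeness.

**Lemma B.1** *Under (A1) and (A2), there are pilots $\hat L_l,\hat R_l$ in the Hölder balls of (A1), and $\hat f_l$ with values in $[1/M,M]$, such that*
$$E\epsilon_1^6\le Cn^{-6/(2+c)},\qquad E\epsilon_2^6\le Cn^{-6/(2+\bar a)} .$$

*Proof:* Let $K^0$ be the kernel of the Lebesgue projection $\Pi^0$ onto piecewise polynomials of fixed degree on $J^0\le n$ cells. For bounded $h$, average $K^0(\cdot,W_l)h$ over a fresh block of size proportional to $n$.

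This average has mean $\Pi^0(f_lP_lh)$. By Rosenthal's inequality, its sixth central moment at each point is at most $C(J^0/n)^3$. The operator $\Pi^0$ is bounded on $L^6$. For a sufficient degree, it approximates functions in $\mathcal H^s$ on $[0,1]^p$ to within $C(J^0)^{-s/p}$.

Taking $h=1$ and $J^0\asymp n^{c/(2+c)}$ estimates the densities at the stated rate. For $L_l$, take $h=\hat L_{l-1}/\hat f_l(W_l)$ and $J^0\asymp n^{a_l/(2+a_l)}$. Then, with $L_0=Y$,

$$\|f_lP_lh-L_l\|_6\le C\big(\|\hat L_{l-1}-L_{l-1}\|_6+\|\hat f_l-f_l\|_6\big).$$

After each step, replace the raw estimate by a nearly closest element, in $L^6$, of a countable dense subset of the permitted class. This at most doubles the error, up to an additive $1/n$. Induction on $l$ and $c\le\bar a$ give the bound for $\hat L_l$. The argument for $\hat R_l$ runs in reverse order. ∎

**Lemma B.2** *Let $K_l$, $\hat P_l$ and $\Pi_l$ be as in Theorem 1 and its proof.*

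*(i) $K_l$ is symmetric, vanishes unless its arguments share a cell, and is bounded by $CJ_l$. Hence $E|K_l(o,O)|\le C$ for every $o$, and $\hat P_l$ is self-adjoint with norm at most $C$.*

*(ii) $\|(I-\Pi_l)h\|\le C\rho$ for $h=\Delta_l$ and for $h=\Gamma_l$.*

*(iii) $\|(\Pi_l-\hat P_l)h\|\le C\epsilon_1\|h\|_6$ for every function $h$ of $W_l$.*

*Proof:* On a cell, let $\operatorname{av}$ denote the Lebesgue average, and let $\pi$ be a vector of basis polynomials orthonormal for that average. The vector $\pi$ is bounded by $C$. The matrices $G=\operatorname{av}(\pi\pi'f_l)$ and $\hat G=\operatorname{av}(\pi\pi'\hat f_l)$ have eigenvalues in $[1/M,M]$. On the cell, $K_l=J_l\pi'\hat G^{-1}\pi$. This gives (i), the norm bound following from Schur's test.

Part (ii) is Taylor's theorem, since $\Delta_l$ and $\Gamma_l$ have Hölder norm at most $2M$.

For (iii), on each cell,

$$|(\Pi_l-\hat P_l)h|=\big|\pi'(G^{-1}-\hat G^{-1})\operatorname{av}(\pi hf_l)\big|\le C\operatorname{av}|\hat f_l-f_l|\,\operatorname{av}|h| .$$

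Apply the inequalities of Hölder and Jensen. ∎

**Lemma B.3** *Let the vertices of a finite multigraph carry independent uniform signs $\xi_u$, except that $\xi_{o'}=1$. Given these signs, let each edge $e=(u,u')$ independently display a sign with mean $d_e\xi_u\xi_{u'}$, where $0\le d_e<1$. Then $E[E(\xi_o\mid\text{displayed signs})^2]$ is at most the probability that $o$ and $o'$ are connected when the edges are opened independently with probabilities $d_e^2$.*

*Proof:* Replace the edges one at a time. The new edge reveals $T=\xi_u\xi_{u'}$ with probability $d_e^2$ and otherwise reveals nothing.

Condition on the data from all the other edges. Regression on a binary variable is linear. So the original edge raises the mean square of the posterior mean of $\xi_o$ by

$$\frac{d_e^2\operatorname{Cov}(\xi_o,T)^2}{1-d_e^2(ET)^2}.$$

The new edge raises it by $d_e^2\operatorname{Cov}(\xi_o,T)^2/\{1-(ET)^2\}$, which is at least as large. Both increments are zero if $T$ is already known.

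After all the replacements, suppose that $o$ is not connected to $o'$ by revealed edges. Reversing all signs in the component of $o$ leaves the data unchanged, so the posterior mean of $\xi_o$ is zero. ∎

## References

Abbe, E. and E. Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bang, H. and J. Robins (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Bickel, P. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23.

Breiman, L. and J. Friedman (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association* 80.

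Davidson, R. and J. MacKinnon (1981). Several tests for model specification in the presence of alternative hypotheses. *Econometrica* 49.

Delgado, M. A., Q. Li and T. Stengos. Nonparametric specification testing of non-nested econometric models. Working paper.

Fisher, G. and M. McAleer (1981). Alternative procedures and associated tests of significance for non-nested hypotheses. *Journal of Econometrics* 16.

Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lapenta, E. and P. Lavergne (2023). Encompassing tests for nonparametric regressions. arXiv:2203.06685.

Lavergne, P. and Q. Vuong (1996). Nonparametric selection of regressors: the nonnested case. *Econometrica* 64.

Liao, Z. and X. Shi (2020). A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models. *Quantitative Economics* 11.

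McClean, A., S. Balakrishnan, E. Kennedy and L. Wasserman (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
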